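\documentclass[twocolumn,prl,amsfonts,amsmath,amssymb]{revtex4}

\newcommand{\para}[1]{{\em #1}\/.---}
\newcommand{\Ncc}{N_{\rm cc}}
\newcommand{\Sw}{\Sigma^{\rm walk}}
\newcommand{\So}{\Sigma^{\rm odd}}
\newcommand{\Spos}{\Sigma^{\rm pos}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Planted Independent Sets Hidden in Long-Range Inverse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The inverse graph, which joins $x$ to $x\pm1$ and $-1/x$ modulo a prime, was proposed as a deterministic stand-in for random instances of the maximum independent set problem.
We ask whether its arithmetic plants solutions that random instances lack, and prove that it does once the constraints have a large fixed range.
For one long-range family, of degree $K$, the independence ratio has exact order $K^{-1/2}$, against $O(\ln K/K)$ in a random graph with the same local structure.
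A second family begins with the inverse graph itself and defeats cycle-chain refutation at every range.
Its ratio lies between $K^{-1/2}$ and $K^{-0.487}$ up to constants.
A semidefinite program certifies the upper bound, which improves to $K^{-1/2}$ under Selberg's eigenvalue conjecture.
On the random counterpart, the same program is off by a factor of order at least $\sqrt K/\ln K$.
\end{abstract}

\maketitle

\para{Introduction}
Much of our intuition about hard optimization problems comes from random instances.
In a random regular graph of large degree $K$, the largest independent set contains a fraction about $2\ln K/K$ of the vertices~\cite{FL}, whereas spectral methods certify only a bound of order $K^{-1/2}$.
One would like to have concrete graphs that are hard in the same way.
Explicit instances that defeat strong semidefinite hierarchies are now known~\cite{DFHT,HL}, but they are designed for that purpose and are not meant to imitate random graphs.

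Shiraishi and Takahashi proposed a much simpler candidate for the maximum independent set problem (MIS), the {\it inverse graph}~\cite{ST}.
They showed that {\it cycle-chain refutation}, which covers the vertices evenly by cycles, edges and single vertices, cannot push the independence ratio below $1/2$ in the large size limit.
From the expansion, the short cycles and the numerical independence ratio of this graph, they anticipated that it has the typical properties of random graphs.
However, deterministic spin models can imitate random ones and still have exceptional ground states of arithmetic origin~\cite{MPR}.
Is the inverse graph a typical instance, or does it conceal a planted solution?

Some departures of arithmetic expanders from random behavior are known.
Sardari found atypically distant pairs of vertices in Ramanujan graphs~\cite{Sar}, and Kamber and Kaufman found poorly expanding sets of $O(\sqrt N)$ vertices in Ramanujan graphs with $N$ vertices~\cite{KK}.
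The latter sets come from subfields, as do large independent sets in some dense algebraic graphs~\cite{TT}.
Our question requires a set of positive density in a graph of bounded degree, and the field with $p$ elements has no proper subfield.

In this Letter, we construct such sets for every large prime.
They appear when the exclusion rule of MIS is extended from single edges to longer odd walks, and they are larger than the random optimum by a power of the degree.
For two families of long-range rules we also prove upper bounds, which match in one case and nearly match in the other.
The comparison is made with a random graph that has exactly the local structure of the inverse graph, so the effect is global.
Our results do not determine the independence ratio for the original nearest-neighbor rule.

\para{Construction of the graph sequences}
The group $\Gamma={\rm PSL}_2(\mathbb Z)$ acts on the $N=p+1$ points of $\mathbb F_p\cup\{\infty\}$ by $\mat abcd x=(ax+b)/(cx+d)$.
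We put
\begin{equation}
T=\mat1101,\quad S=\mat0{-1}10,\quad L=\mat1011 .
\end{equation}
The inverse graph joins $x$ to $T^{\pm1}x$ and $Sx$.
The element $U=TS$ has order three, $\Gamma$ is the free product of $\langle S\rangle$ and $\langle U\rangle$, and
\begin{equation}
T=US,\qquad L=U^2S=ST^{-1}S. \label{rel}
\end{equation}
An element is {\it even} or {\it odd} according to its length as a word in $T^{\pm1}$ and $S$.
This is well defined, being the sign of its image in ${\rm PSL}_2(\mathbb F_2)\cong S_3$.
A {\it positive word} is a product, possibly empty, of $T$'s and $L$'s.
Each nonnegative integer matrix of determinant one is a positive word in exactly one way.

We use the Euclidean length $|(v_1,v_2)|^2=v_1^2/\sqrt2+\sqrt2\,v_2^2$ on $\mathbb R^2$.
This quadratic form has determinant one, so $|\det(v,v')|\le|v||v'|$.
The associated operator norm of $\gamma=\mat abcd$ satisfies
\begin{equation}
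\|\gamma\|^2+\|\gamma\|^{-2}=a^2+b^2/2+2c^2+d^2 . \label{norm}
\end{equation}
The least norm of an element $\gamma\ne1$ is therefore $\sqrt2$, attained exactly by $T^{\pm1}$ and $S$.

A set of moves $\Sigma\subset\Gamma$ defines a graph in which $x$ is joined to $\gamma x$ for all $\gamma\in\Sigma$.
Vertices with loops are excluded from independent sets.
We consider three sets of moves:
\begin{align}
\Sw_k&=\{\text{products of $k$ factors }T^{\pm1},S\},\ k\text{ odd},\notag\\
\So_R&=\{\gamma:\ \gamma\text{ odd},\ \|\gamma\|\le R\},\\
\Spos_R&=\{Sw:\ w\text{ a positive word},\ \|Sw\|\le R\}.\notag
\end{align}
All are closed under inversion; for the last one, use $w^{-1}S=Sw^{\sf t}$.
The first set joins the ends of each walk of length $k$ in the inverse graph.
The second measures the range by the norm, and
\begin{equation}
\Sw_1=\So_{\sqrt2},\qquad \Sw_k\subset\So_{2^{k/2}} . \label{incl}
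\end{equation}
The third joins $x$ and $y$ when $axy+by+cx+d\equiv0$ for some small nonnegative integers with $ad-bc=1$.

The number of moves $K$, which is the degree of almost every vertex, has order $R^2$ for both $\So_R$ and $\Spos_R$.
The upper bound is the usual lattice point bound for $\Gamma$.
For the lower bound, Euclid's algorithm shows that $w\mapsto w(1,1)^{\sf t}$ is a bijection from positive words to coprime positive pairs, and a factor $T$ adjusts the parity.

Reference~\cite{ST} omits $\infty$ and puts a loop at $0$.
This affects only those walks of length $k$ that start within distance $k$ of $0$, and hence no limiting density.

\para{Random twin}
The relation $U^3=1$ fills the inverse graph with hexagons, which a fair random model should retain.
Let $6$ divide $N$.
Split $N$ points into triples, let $U$ rotate each triple, and let $S$ be a uniformly random perfect matching.
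This is the random action of $\Gamma$ underlying the surfaces of Brooks and Makover~\cite{BM}.
Every $\Sigma$ again defines a graph, which we call the {\it random twin}.

In both models, a fixed $\gamma\ne1$ has few fixed points.
Modulo a large prime it has at most two.
In the twin, $\gamma$ is conjugate to $S$, to $U^{\pm1}$, or to a nonempty positive word.
The first two types fix nothing.
By Eq.~\eqref{rel}, a positive word can fix $x$ only if its path from $x$ enters a triple already visited, which has probability $O(1/N)$.
Thus, in both models, the neighborhood of any fixed radius around almost every vertex is that of the Cayley graph of $\Gamma$.

In particular, for $\So_R$ and any fixed $\ell$, only $o(N)$ vertices lie on odd cycles shorter than $\ell$.
Every other piece of a cycle-chain cover contributes at least $1/2-1/(2\ell)$ per vertex.
As in Ref.~\cite{ST}, the best cycle-chain bound $\Ncc$ thus obeys $\Ncc/N\ge1/2-o(1)$ in both models.

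\para{Main results}
Let $N^*$ be the independence number and $\rho=N^*/N$.
Semidefinite refutation gives the Lov\'asz bound~\cite{Lov}
\begin{equation}
\rho\le\theta:=\frac1N\max_X\sum_{x,y}X_{xy}, \label{sdp}
\end{equation}
where $X$ ranges over positive semidefinite matrices of trace one that vanish on all edges and loops.
Hats mark quantities of the twin.
The letters $c$ and $C$ in estimates denote positive absolute constants, whose values may change between occurrences.

{\bf Theorem.}
{\it Fix $R\ge2$ and an odd $k\ge 1$.
The following relations hold for all sufficiently large primes $p$, and with probability tending to one for the twin as $N\to\infty$.
For $\Spos_R$,
\begin{equation}
\frac cR\le\rho\le\frac CR,\qquad \hat\rho\le\frac{C\ln R}{R^2}. \label{m1}
\end{equation}
For $\So_R$, with $\kappa=\sqrt{975}/32=0.9757\ldots$,
\begin{gather}
\frac cR\le\rho\le\theta\le\frac C{R^\kappa}, \label{m2}\\
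\frac{c\ln R}{R^2}\le\hat\rho\le\frac{C\ln R}{R^2},\qquad\hat\theta\ge\frac cR . \label{m3}
\end{gather}
If Selberg's eigenvalue conjecture holds, one may take $\kappa=1$.
For $\Sw_k$, with $\varphi=(1+\sqrt5)/2>\sqrt2$,
\begin{equation}
\rho\ge c\,2^{-k/2},\qquad\hat\rho\le Ck\,\varphi^{-k}. \label{m4}
\end{equation}
For the same walk rule on a uniformly random cubic graph, the independence ratio is at most $Ck\,2^{-k}$ with probability tending to one.}

Part 1 constructs the planted sets, Part 2 proves the upper bounds on $\rho$ and $\theta$, and Part 3 treats the random models.

\para{Part 1: Planted independent sets}
We show that for fixed $R\ge\sqrt2$ and $p\to\infty$, both $\Spos_R$ and $\So_R$ satisfy
\begin{equation}
\rho\ge\frac{3}{2\pi R}-o(1). \label{plant}
\end{equation}
Together with Eq.~\eqref{incl}, this gives all three lower bounds on $\rho$.

A primitive vector $v\in\mathbb Z^2$, taken up to sign, determines the vertex $[v]=v_1/v_2 \bmod p$.
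We call $v$ {\it short} if $|v|^2<p/R$.
Primitive vectors have density $6/\pi^2$, so there are $(3/\pi+o(1))p/R$ short vectors up to sign.
If $v,v'$ are short and $\|\gamma\|\le R$, then $|\det(\gamma v,v')|<p$.
This determinant is divisible by $p$ when $\gamma[v]=[v']$, and hence
\begin{equation}
\gamma[v]=[v']\quad\Longrightarrow\quad\gamma v=\pm v' . \label{lift}
\end{equation}
Lifting a congruence to an equality in this way is familiar from rational reconstruction~\cite{WGD} and from Margulis's girth bound~\cite{Mar}.
Taking $\gamma=1$ shows that different short vectors give different vertices.

For $\Spos_R$, we choose the short vectors with both entries positive, which are asymptotically half of them.
If $v$ is such a vector and $w$ is a positive word, the two entries of $Swv$ have opposite signs.
By Eq.~\eqref{lift}, the chosen vertices are independent.

For $\So_R$, we need to assign a parity to a fraction.
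For $g\in\Gamma$ with columns $v,u$, put $t(g)=\langle u,v\rangle/|v|^2$, using the inner product of our length.
The elements with first column $\pm v$ are the $gT^n$, and $t(gT^n)=t(g)+n$.
Since $T$ is odd, the phase
\begin{equation}
\tau(v)=t(g)\bmod2\quad(g\text{ even with first column }\pm v)
\end{equation}
is well defined.
Write $u=t(g)v+u_\perp$, where $|u_\perp|=1/|v|$ because $\det g=1$.
Applying $\gamma$ gives
\begin{equation}
|t(\gamma g)-t(g)|=\frac{|\langle\gamma u_\perp,\gamma v\rangle|}{|\gamma v|^2}\le\frac{\|\gamma\|}{|v||\gamma v|}. \label{phase}
\end{equation}

Discard the $O(\sqrt p)$ vectors with $|v|<p^{1/4}$, and set $\ep=R/\sqrt p$.
Suppose that $\gamma[v]=[v']$ for two remaining short vectors and some $\gamma\in\So_R$.
If $g$ is even with first column $\pm v$, then $\gamma gT$ is even with first column $\pm v'$, by Eq.~\eqref{lift}.
By Eq.~\eqref{phase}, $\tau(v')$ is within $\ep$ of $\tau(v)+1$ on the circle $\mathbb R/2\mathbb Z$.
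The vectors with phase in an open arc of length $1-\ep$ therefore give an independent set.
By averaging, some arc contains a fraction at least $(1-\ep)/2$ of them.
This proves Eq.~\eqref{plant}.
Both sets can be listed in time polynomial in $p$.

\para{Part 2: Refutation on the inverse graph}
For $\Spos_R$, an elementary packing suffices.
We may assume $R\ge3$.
Put $n=\lfloor\sqrt{R/3}\rfloor$ and list the Farey fractions of order $n$ in $[0,1]$ in increasing order.
Let $v^{(0)},\dots,v^{(M)}$ be the corresponding vectors (denominator, numerator), and put $D_{ij}=\det(v^{(i)},v^{(j)})$.
Then $M\ge cR$, $D_{i,i+1}=1$, and $0\le D_{ij}\le n^2$ for $i\le j$.
The $M$ matrices $g_i=(v^{(i)},v^{(i+1)})$ belong to $\Gamma$, and for $i<j$
\begin{equation}
g_i^{-1}g_j=S\begin{pmatrix}D_{ij}&D_{i,j+1}\\ D_{i+1,j}&D_{i+1,j+1}\end{pmatrix}.
\end{equation}
By Eq.~\eqref{norm}, this element has norm at most $3n^2\le R$, so it lies in $\Spos_R$.
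If $A$ is independent, the sets $g_iA$ are thus pairwise disjoint.
Hence $\rho\le1/M\le C/R$.

For $\So_R$, which is locally bipartite, we need global information.
We use the theorem of Kim and Sarnak~\cite{KS}: on the quotient of the hyperbolic plane $\mathbb H$ by a congruence subgroup of $\Gamma$, the Laplacian $\Delta\ge0$ has no spectrum in $(0,\lambda)$, where $\lambda=975/4096$.
Selberg's conjecture~\cite{Sel} is the same statement with $\lambda=1/4$.
We turn this gap into a certificate by the wave equation method that Friedman and Tillich used to bound distances between sets~\cite{FT}.

Let $\Gamma'$ consist of the even elements that fix $\infty$ modulo $p$.
It contains the principal congruence subgroup of level $2p$.
Its cosets $\Gamma'g$ correspond bijectively to the pairs $(x,s)$, where $x=g^{-1}\infty$ and $s\in\{0,1\}$ is the parity of $g$.
The surface $\Gamma'\backslash\mathbb H$ therefore has area $2\pi N/3$.

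For $z_0=i\sqrt2$, we have ${\rm dist}(z_0,\gamma z_0)=2\ln\|\gamma\|$, which is at least $\ln2$ for $\gamma\ne1$.
The open discs of radius $\frac12\ln2$ around the points $gz_0$ thus project to $2N$ disjoint embedded discs, indexed by $(x,s)$.
Let $\alpha$ be their common area, an absolute constant, and let $\psi_{x,s}$ be their indicator functions, normalized in $L^2$.

Suppose that $g$ represents $(x,0)$ and $h$ represents $(y,1)$.
Every element of $g^{-1}\Gamma'h$ is odd and sends $y$ to $x$.
Unless $xy$ is an edge or a loop, the two discs are therefore farther apart than $r=2\ln R-\ln2$.
Now consider
\begin{equation}
\Phi=\cos\bigl(r\sqrt{\Delta-\lambda}\bigr),\qquad B_{xy}=\langle\psi_{x,0},\Phi\,\psi_{y,1}\rangle .
\end{equation}
The operator $\Phi$ evolves the equation $\partial_r^2f+(\Delta-\lambda)f=0$ from rest, and this equation has propagation speed one.
Hence $B$ is supported on edges and loops.
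Moreover, $\Phi$ multiplies constants by $\cosh(r\sqrt\lambda)$ and has norm at most one on their orthogonal complement.
Since the $\psi_{x,s}$ are orthonormal,
\begin{equation}
B=\beta J+E,\quad\beta=\frac{3\alpha\cosh(r\sqrt\lambda)}{2\pi N},\quad\|E\|\le1,
\end{equation}
where $J$ is the all-ones matrix.
Any $X$ allowed in Eq.~\eqref{sdp} satisfies
\begin{equation}
0=\sum_{x,y}X_{xy}B_{xy}\ge\beta\sum_{x,y}X_{xy}-1 .
\end{equation}
We conclude that $\theta\le1/(\beta N)\le CR^{-2\sqrt\lambda}$, which completes Eq.~\eqref{m2}.

\para{Part 3: Independence ratio of the twin}
The lower bounds in Eq.~\eqref{m3} follow from known facts.
Delete the $o(N)$ vertices on loops or triangles.
The remaining $N'$ vertices form a triangle-free graph of maximum degree at most $K\le CR^2$.
Any such graph has an independent set of size at least $cN'\ln K/K$~\cite{She}.
If $H$ is its adjacency matrix, then $J+\frac{\sqrt K}{2}(1-H/\sqrt K)^2$ is positive semidefinite and vanishes on edges (compare Ref.~\cite{CKL}).
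Its trace is at most $N'(1+\sqrt K)$ and its entries sum to at least $N'^2$.
This gives $\hat\theta\ge c/R$.

For the upper bounds, we grow paths from a candidate set until two paths of equal parity meet.
By a {\it tree} we mean a finite nonempty set $I$ of positive words that is closed under deleting the leftmost letter.
Its $|I|+1$ {\it leaves} are the words $Tw,Lw\notin I$ with $w\in I$.
The following lemma is proved in the Supplemental Material.

{\bf Lemma.}
{\it There are absolute constants $j$ and $\delta_0>0$ with the following property.
Fix $0<\delta<\delta_0$, put $\Lambda=\ln(1/\delta)$, and fix trees $I_1,I_2$ with
\begin{equation}
M_1=\lceil\delta^{-1/4}\rceil,\qquad M_2=\lceil\delta^{-1/4}\sqrt\Lambda\rceil
\end{equation}
leaves.
With probability tending to one, every set of $\lceil\delta N\rceil$ points of the twin contains $x,x'$, possibly equal, such that $Swx=w'x'$.
Here $w$ and $w'$ have equal parity, and each has the form $w_2w_1w_0$, where $w_i$ is a leaf of $I_i$ for $i=1,2$ and $w_0$ is a positive word of at most $j+1$ letters.}

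The lemma gives $x'=\gamma x$ with $\gamma=w'^{-1}Sw=Sw'^{\,\sf t}w$.
This element is odd, and it is $S$ times a positive word.
It remains to choose trees that make it short.
A tree can be pruned to any smaller positive size by repeatedly removing a longest word.
We may also assume that $R$ and $k$ are large, since otherwise the upper bounds are trivial.

The positive words whose entries sum to at most $Q\ge2$ form a tree.
By the bijection with coprime pairs, it has at least $cQ^2$ elements.
We can therefore choose $I_i$ with all leaves of norm at most $C\sqrt{M_i}$.
Then
\begin{equation}
\|\gamma\|\le CM_1M_2\le C\sqrt{\Lambda/\delta}.
\end{equation}
This is at most $R$ when $\delta$ is a sufficiently large constant times $\ln R/R^2$.
In that case $\gamma\in\Spos_R\cap\So_R$, which completes Eqs.~\eqref{m1} and \eqref{m3}.

Next, define the weight of a positive word as its number of letters plus the number of places where adjacent letters differ.
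Because $L^n=ST^{-n}S$, a word of weight $q$ is a product of at most $q+2$ factors $T^{\pm1},S$.
The two ways to extend a nonempty word on the left add one and two to its weight.
By the Fibonacci recursion, the words of weight at most $q$ form a tree with at least $c\varphi^q$ elements.
With trees pruned from these, $\gamma$ has length at most
\begin{equation}
2\log_\varphi(M_1M_2)+C\le\log_\varphi(\Lambda/\delta)+C.
\end{equation}
This is at most $k$ when $\delta$ is a sufficiently large constant times $k\varphi^{-k}$.
Padding with factors $SS$ gives $\gamma\in\Sw_k$, which completes Eq.~\eqref{m4}.

Finally, contracting each triple gives the configuration model of a random cubic graph.
Represent each vertex of a candidate set by one point of its triple.
The relation $Swx=w'x'$ gives an odd walk whose length is one plus the total number of letters in $w$ and $w'$.
Using trees whose leaves have at most $\lceil\log_2M_i\rceil$ letters, we obtain the bound $Ck\,2^{-k}$ in the same way.
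The bound passes to uniformly random simple cubic graphs, since the configuration model is simple with probability bounded away from zero.
This completes the proof of the theorem.

\para{Discussion}
At large range, the inverse graph behaves as a planted instance, and the difficulty of MIS changes character.
For $\So_R$, semidefinite refutation overestimates the optimum of the twin by a factor of at least $c\sqrt K/\ln K$.
On the inverse graph the factor is at most $CK^{0.013}$, and it is bounded under Selberg's conjecture.
Cycle-chain refutation fails equally on both, so its failure is not evidence that an instance is typical.

The planted solution is also invisible to local search rules.
Consider a rule that builds an independent set from independent random labels, deciding each vertex from a neighborhood of bounded radius.
Its expected density has the same limit in both models, and this limit is at most $C\ln K/K$ by Eq.~\eqref{m3}.
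On the inverse graph, every such rule therefore misses the optimum by a factor of at least $c\sqrt K/\ln K$.

Equation~\eqref{m4} concerns the original cubic graph with no reference to its vertex labels.
For large $k$, it exhibits a two-coloring of the vertices whose local statistics no coloring of the twin can approximate, because deleting the few vertices that violate the walk rule would leave too large an independent set.
In the terminology of Ref.~\cite{HLS}, the two sequences have the same local limit but stay apart in the local-global topology.
Whether they already have different independence ratios at $k=1$ remains open, as does an unconditional proof that $\kappa=1$ is admissible.

\clearpage
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
\onecolumngrid

\begin{center}
{\bf\Large Supplemental Material}
\end{center}

\noindent{\bf\large Proof of the lemma}
\medskip

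Put $m=\lceil\delta N\rceil$.
For a given set $A$ of $m$ points, we reveal the matching $S$ one pair at a time.
A point is {\it open} if its partner has not been revealed.
Given the revealed pairs, the matching of the open points is uniform.
A triple is {\it visited} if it meets $A$ or a revealed pair.
We fix $j$ in Step 1, then take $\delta_0$ sufficiently small, and finally let $N\to\infty$.

\medskip
\para{Step 0: An expansion event}
Fix $s\le N/12$ triples and reveal the partners of their points.
There are at most $3s$ steps, and each stays inside these triples with conditional probability at most $6s/N$.
The probability that some $s$ triples contain at least $5s/4$ matched pairs is thus at most
\begin{equation}
\binom{N/3}{s}2^{3s}\left(\frac{6s}{N}\right)^{5s/4}\le\left[C\left(\frac sN\right)^{1/4}\right]^s .
\end{equation}
For a small absolute constant $\eta>0$, the sum of these terms over $1\le s\le\eta N$ tends to zero.
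Hence the following event $\mathcal E$ has probability tending to one: every union $Z$ of triples with $|Z|\le\eta N$ satisfies
\begin{equation}
|SZ\setminus Z|\ge|Z|/6 . \label{exp}
\end{equation}
We do not condition on $\mathcal E$ in the probability estimates below.

\medskip
\para{Step 1: Finding $40m$ open points}
Let $A_0=A$ and $A_{i+1}=A_i\cup TA_i\cup LA_i$.
Fix $j$ with $(43/42)^j\ge258$, and reveal $S$ successively on $A_0,\dots,A_j$.
This determines $A_{j+1}$.
We claim that, on $\mathcal E$, the set $A_{j+1}$ contains at least $40m$ open points.
All sets in this step have at most $Cm$ points, so Eq.~\eqref{exp} applies when $\delta_0$ is small.

Write $b=|A_{i+1}\setminus A_i|$.
The function $\gamma\mapsto|\gamma A_i\setminus A_i|$ is subadditive and invariant under inversion, and it is at most $b$ at $T$ and $L$.
Since $U=LT^{-1}$ and $S=T^{-1}LT^{-1}$, it is at most $2b$ at $U^{\pm1}$ and at most $3b$ at $S$.
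The union $Z$ of the triples meeting $A_i$ therefore satisfies $|Z\setminus A_i|\le4b$ and $|SZ\setminus Z|\le7b$.
Equation~\eqref{exp} gives $b\ge|A_i|/42$, and so $|A_j|\ge258m$.

Now let $Z$ be the union of the triples meeting $A\cup SA_j$.
The points $Tx=USx$ and $Lx=U^2Sx$ lie in the triple of $Sx$.
Hence $Z$ contains $A_{j+1}$ and all revealed pairs, and it consists of the visited triples.
By Eq.~\eqref{exp}, at least $|Z|/6\ge43m$ points of $Z$ have their partner outside $Z$, and these points are open.
At most $3m$ of them lie in triples meeting $A$.
Each of the others is $Tx$ or $Lx$ for some $x\in A_j$.
This proves the claim.

\medskip
\para{Step 2: Two rounds of growth}
Suppose that we have $f$ open points in visited triples, called roots, and a tree $I$ with $M$ leaves.
Initially each root owns only itself.
Treat the roots $x$ in turn, revealing the partner of $wx$ for $w\in I$ in order of increasing length.
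\begin{itemize}
\item If the partner lies in an unvisited triple, the other two points $Twx$ and $Lwx$ of that triple are open, and $x$ becomes their owner.
\item Otherwise we record a {\it collision}. We discard $x$, and also the owner of the partner if there is one. No further steps are taken for discarded roots.
\end{itemize}
Each point has at most one owner.
A point owned by a surviving root stays open until that root reveals it, so the procedure is well defined.
If there are fewer than $f/4$ collisions, at least $f/2$ roots survive.
They supply at least $fM/2$ distinct open points $wx$ in visited triples, with $x$ a root and $w$ a leaf.

If $A_{j+1}$ has at least $40m$ open points, we take $f=40m$ of them and run this procedure with $I_1$.
If that round succeeds, we take $f=20mM_1$ of the resulting points and run it with $I_2$.
In either round there are at most $fM$ steps, and at most $CfM$ points lie in visited triples, including those visited earlier.
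At least $N/2$ points remain available as partners, because $\delta M_1M_2\le4\sqrt{\delta\Lambda}$ is small.
Each step is thus a collision with conditional probability at most $CfM/N$.
The probability of at least $f/4$ collisions is at most
\begin{equation}
\binom{fM}{f/4}\left(\frac{CfM}{N}\right)^{f/4}\le\left(\frac{CfM^2}{N}\right)^{f/4}.
\end{equation}
This is at most $(C\delta^{1/2})^{10m}$ in the first round and $(C\delta^{1/4}\Lambda)^{5mM_1}$ in the second.
For small $\delta_0$, both are at most $\delta^{3m}$.

\medskip
\para{Step 3: Closing an odd path}
After two successful rounds, we have at least $10mM_1M_2$ open points of the form $w_2w_1w_0x$, with $x\in A$ and the words as in the lemma.
Fix one such expression for each point, using only revealed pairs, and select $n=5mM_1M_2$ points whose words have the same parity.
If two selected points are matched to each other, the conclusion of the lemma holds for $A$.
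Revealing their partners in turn shows that the probability of no such pair is at most
\begin{equation}
\prod_{i=1}^{n-1}\left(1-\frac{n-i}{N}\right)\le e^{-n^2/(4N)}\le e^{-25m\Lambda/4}\le\delta^{3m},
\end{equation}
where we used $m\ge\delta N$ and $M_1^2M_2^2\ge\Lambda/\delta$.

For each $A$, the probability that $A_{j+1}$ has at least $40m$ open points in Step 1 and the conclusion nevertheless fails is therefore at most $3\delta^{3m}$.
On $\mathcal E$, Step 1 supplies these points for every $A$.
The total failure probability is at most
\begin{equation}
\Pr(\mathcal E^{\rm c})+3\binom Nm\delta^{3m}\le o(1)+3(e\delta^2)^m ,
\end{equation}
which tends to zero.
This proves the lemma.

\end{document}
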